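# Relative-Error Masked Low Rank Approximation: Modeling Overlapping Blocks as Shared Plus Personal Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a low rank matrix to partially observed data is a basic task in machine learning, and it is NP-hard. Musco, Musco and Woodruff showed that it can be solved with a larger rank and *additive* error whenever the observation mask has a cheap one-sided communication protocol. They asked whether *relative* error is possible. We show that it is, for every such mask, with approximation factor one.

More generally, suppose the observed entries form a union of $N$ given, arbitrarily overlapping blocks. For an $n\times n$ matrix with $w$-bit entries, we compute in polynomial time a matrix of rank $(Nr(w+\log n))^{O(\log N)}$ that fits the data at least as well as every matrix of rank $r$. Earlier bounds for such masks are exponential in $N$. The algorithm treats each block as a task and writes it as a shared representation plus a small personal correction. It competes with all matrices that have rank $r$ on each block separately, and for this benchmark the exponent $\log N$ is optimal. For protocols of constant cost, we also obtain rank polynomial in $r$ and $\log n$.

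## 1 Introduction

Data matrices are often assembled from several sources. One study measures some features on some subjects, a second measures an overlapping set of features on an overlapping cohort, and so on. The observed entries then form a union of blocks. Given the data $A\in\mathbb R^{n\times n}$ and the mask $W\in\{0,1\}^{n\times n}$ of observed entries, *masked low rank approximation* asks for a low rank $L$ with small

$$\mathrm{cost}(L)=\|W\circ(A-L)\|_F^2,\qquad\text{compared with}\qquad \mathrm{OPT}_r=\inf_{\operatorname{rank}L\le r}\mathrm{cost}(L).$$

The problem is NP-hard (Gillis and Glineur, 2011), so the output is allowed a rank larger than $r$. Without assumptions on $A$, there are two simple approaches.

1. *Separate models.* Group the columns by their observation pattern and fit each group by an SVD. The cost is at most $\mathrm{OPT}_r$. However, $N$ blocks can create $2^N$ patterns, and the rank can reach $2^Nr$.
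2. *Zero filling.* Take a truncated SVD of $W\circ A$. Musco et al. (2021) show that this achieves cost $\mathrm{OPT}_r+2\epsilon\|W\circ A\|_F^2$ with rank $2^qr$, if $W$ has a $q$-bit protocol with one-sided error $\epsilon$. The additive term dominates when a low rank model fits well.

Musco et al. (2021, Section 7) leave relative error as an open problem. They note that it requires an exact completion whenever one of rank $r$ exists. They also point out (Section 1.3.3) that their argument needs disjoint rectangles and breaks down for overlapping ones.

We address both difficulties with a decomposition that resembles a model used in personalization. Pal et al. (2022) write the parameters of each task as $Uw+b$. Here $U$ is shared, $w$ is task specific, and $b$ is a sparse personal correction found by thresholding. We regard each block as a task, and we measure the sparsity of a correction through its singular values.

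Pal et al. assume that their model holds. Our main step shows that, for overlapping blocks, a model of this form can be *forced*. Fix one block. Either the total complexity of all blocks drops by a constant factor on its columns, or that block is a shared representation for all the others on its rows, with small personal corrections. Both outcomes lead to progress.

**Theorem (Informal).** *Suppose the observed entries are a union of $N$ given blocks and are integers with $O(\log n)$ bits. Then a matrix of rank $(Nr\log n)^{O(\log N)}$ and cost at most $\mathrm{OPT}_r$ can be computed in polynomial time.*

The formal statement is Theorem 1. It rests on a local-to-global principle for rank and nuclear norm (Theorem 2), whose rank exponent is optimal (Theorem 3). Section 3 derives the answer to the question of Musco et al. (Theorem 4).

### 1.1 Other Related Work

**Comparison with weighted low rank approximation.** Razenshteyn et al. (2016) obtain relative error in time exponential in $r$ and in the rank, or number of distinct columns, of $W$. For binary masks, the method of Woodruff and Yasuda (2024) achieves cost at most $\mathrm{OPT}_r$ with rank $r\cdot\operatorname{rank}W$. But $\operatorname{rank}W$ can be $2^N-1$, and it equals $n$ even when only the diagonal is hidden. For that mask, Musco et al. (2021) give a fixed-parameter relative error algorithm. Bhaskara et al. (2021) give additive guarantees for a greedy method.

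**Comparison with communication complexity.** For a matrix covered by *constant* rectangles, a quasi-polynomial rank bound follows from Aho et al. (1983). Lovász and Saks (1993) and Nisan and Wigderson (1995) use the fact that a zero rectangle halves the rank on its rows or on its columns. We use the same halving step. The new ingredients handle blocks that are not constant, and they make the step stable under noise. Our lower bound uses a matrix of Razborov (1990).

**Greedy refinement.** Our last stage is the standard orthogonal greedy method (Barron et al., 2008; Shalev-Shwartz et al., 2011).

### 1.2 Preliminaries: Covers and Protocols

Let $\Omega$ be the support of $W$. A *rectangle* is a product of a set of rows and a set of columns.

**Definition 1.** A *cover* is a list of rectangles $K_b=R_b\times C_b$, $b\in[N]$, whose union is $\Omega$. We call them *blocks*. We take $N\ge2$, repeating a block if necessary.

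**Definition 2.** A *one-sided protocol of cost $q$* is a public-coin protocol in which players holding $i$ and $j$ exchange at most $q$ bits. They never accept if $W_{ij}=0$, and they accept with probability at least $1/2$ if $W_{ij}=1$.

Once the coins are fixed, the accepted entries form at most $2^q$ rectangles inside $\Omega$.

## 2 Masked Approximation with Overlapping Blocks

### 2.1 Problem Statement and Algorithm GLUE

**Notations.** The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Matrices are indexed by rectangles. We write $M[Q]$, $M[I,J]$ or $M[\cdot,J]$ for the part of $M$ inside the indicated rectangle. The difference of two matrices is taken on the intersection of their index sets. A *completion* of $A$ is a matrix that agrees with $A$ on $\Omega$. Running times count arithmetic operations and SVDs.

We are given $W\circ A$, a cover and an integer $r\ge1$. Put

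$$\eta=\max_b\sigma_{r+1}(A[K_b]),\qquad \kappa=\frac{\max_b\|A[K_b]\|}{\eta},\qquad \Gamma=Nr(1+\ln\kappa),$$

with $\kappa=1$ if $\eta=0$. Also put

$$\theta=\frac{35}{36},\qquad p=\frac1{36\ln(4N^2)},\qquad D=\lceil36\ln(4\Gamma)\rceil .$$

We measure complexity by one of three *potentials* $\psi$:

$$\operatorname{rank}M,\qquad \psi_p(M)=\sum_i\sigma_i(M)^p,\qquad \phi_\tau(M)=\ln\det(I+MM^\top/\tau^2).$$

Each vanishes on empty matrices and is unchanged by padding with zeros. None increases when we pass to a submatrix or multiply by a matrix of norm at most one.

The algorithm partitions the matrix into rectangles, called *cells*. A *family* on a cell $Q$ consists of matrices $M_b$ indexed by $K_b\cap Q$. Its *discrepancies* are the matrices $M_b-M_c$. A family is *admissible* for $\psi$, with *slack* $\xi$, in the following three cases.

- **(R)** $\psi=\operatorname{rank}$, all discrepancies vanish, and $\xi=0$.
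- **(S)** $\psi=\psi_p$, all discrepancies vanish, and $\xi=0$.
- **(L)** $\psi=\phi_\tau$, every discrepancy has squared Frobenius norm at most $\tau^2/N$, and $\xi=1$.

In every case,

$$\sum_b\psi(M_b-M_c)\le\xi\quad\text{for all }c.\tag{1}$$

Restricting to a smaller cell preserves admissibility. So does subtracting one common matrix from all the $M_b$. Case (S) is used only in the analysis.

> **Algorithm 1: GLUE**
>
> 1. Let $M_b$ be a best rank-$r$ approximation of $A[K_b]$.
> 2. If $\eta=0$, use case (R). Otherwise use case (L) with $\tau^2=8Nr\eta^2$. Set $\Phi_0=2\Gamma$ and $\Phi_{d+1}=\theta\Phi_d+\xi$. Start with $L=0$ and the single cell $[n]\times[n]$.
> 3. For $d=0,\dots,D-1$, and for each current cell $Q$, call SPLIT on the family $(M_b-L)[Q]$ with budget $\Phi_d$. Replace $Q$ by the emitted cells, and add each emitted matrix to $L$ on its cell. Call the final matrix $L_0$.
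> 4. If $\eta=0$, return $L_0$. Otherwise perform $s$ greedy steps, with $s$ as in (4), and return $L$. Step $l$ takes a top singular pair $(x_l,y_l)$ of $W\circ(A-L)$. It then resets $L$ to a matrix of least cost in $L_0+\operatorname{span}\{x_1y_1^\top,\dots,x_ly_l^\top\}$.

> **Algorithm 2: SPLIT** (a family $(M_b)$ on $I\times J$, and a budget $\Phi$)
>
> While some block meets $I\times J$, restrict all $M_b$ to $I\times J$ and do the following.
>
> 1. Among the blocks that meet $I\times J$, choose $a$ with least $\psi(M_a)$.
> 2. If $\sum_b\psi(M_b[\cdot,C_a])\le\theta\Phi$, emit $I\times(J\cap C_a)$ with the zero matrix. Remove $C_a$ from $J$ and start the next round.
> 3. Otherwise let $I'=I\cap R_a$ and $J'=J\setminus C_a$. Emit $I'\times(J\cap C_a)$ with the matrix $M_a$. Set
> $$X=M_a,\quad X_b=M_b[I',C_a],\quad Y_b=M_b[I',J'],\quad \alpha_b=\psi([X_b\ Y_b])-\psi(X_b).$$
> Extend each $Y_b$ to a matrix $G_b=XB_b+S_b$ on $I'\times J'$ by Lemma 2.
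> 4. Set $Q'=I'\times J'$. While some block meets $Q'$, choose such a block $c$ with least $\alpha_c$. Consider two strips of $Q'$: the one with rows in $R_c$, and the one with columns in $C_c$. Take the strip on which $\sum_b\psi(M_b-G_c)$ is smaller. Emit it with the restriction of $G_c$, and remove it from $Q'$.
> 5. Emit what remains of $Q'$ with the zero matrix, and remove $R_a$ from $I$.
>
> Finally, emit what remains of $I\times J$ with the zero matrix. Discard empty cells.

**Technical Challenges.** Suppose first that every block has rank exactly $r$. Subtracting one block, padded with zeros, creates a zero rectangle, and the total rank then halves on one of its two strips. But the subtraction may have doubled the rank of every other block, so nothing is gained.

The decomposition $G_b=XB_b+S_b$ removes this loss. In $G_b-G_c$, the shared matrix $X$ is paid for once. Only the small personal parts $S_b$ and $S_c$ add up.

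With noise, rank is no longer a useful potential, and we use two substitutes. The potential $\phi_\tau$ brings the error down to the noise level in $O(\log\Gamma)$ rounds. The potential $\psi_p$ shows that the remaining error has a completion of small nuclear norm. This is what the greedy stage needs.

### 2.2 Theoretical Guarantees and Analysis

We compare with the stronger benchmark

$$\mathrm{OPT}^{\rm loc}_r=\inf\{\mathrm{cost}(L):\operatorname{rank}L[K_b]\le r\text{ for all }b\}\le\mathrm{OPT}_r .$$

**Theorem 1.** *For every real $A$ and every cover with $N$ blocks, GLUE returns $\widehat L$ with*

$$\mathrm{cost}(\widehat L)\le\mathrm{OPT}^{\rm loc}_r,\qquad \operatorname{rank}\widehat L\le\big(Nr(1+\ln\kappa)\big)^{O(\log N)}.$$

*If the observed entries are integers of absolute value at most $2^w$, the rank is at most $(Nr(w+\log n))^{O(\log N)}$.*

The structural result behind this theorem involves neither the dimensions nor a condition number.

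**Theorem 2.** *Let $A$ be a matrix of any shape with $\operatorname{rank}A[K_b]\le r$ for all $b\in[N]$. Then:*

*(a) $A$ has a completion of rank $(Nr)^{O(\log N)}$, and GLUE finds one.*

*(b) $A$ has a completion of nuclear norm at most $4N^2(2Nr)^{1/p}\max_b\|A[K_b]\|$.*

**Theorem 3.** *For infinitely many $N$, there are a 0/1 matrix $A$ and a cover with $N$ blocks such that $\mathrm{OPT}^{\rm loc}_1=0$, but every completion has rank at least $N^{(\log_2N)/36}$.*

Thus the exponent $O(\log N)$ in Theorems 1 and 2(a) cannot be replaced by $o(\log N)$.

**Remark 1 (Runtime).** If the rank bound is at least $n$, we return $W\circ A$. Otherwise $D\le\log_2n$ and $s\le n$, and there are never more than $n^2$ cells. The algorithm is therefore deterministic and runs in time $\mathrm{poly}(n,N)$.

**Remark 2 (Unbounded precision).** For $\delta\in(0,1)$, we may replace $\eta$ by $\max\{\eta,\sqrt\delta\max_b\|A[K_b]\|\}$. Appendix C then gives cost at most $\mathrm{OPT}_r+\delta\|W\circ A\|_F^2$ with rank $(Nr\ln(e/\delta))^{O(\log N)}$, for all real inputs.

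## 3 Masks with Low Communication Complexity

We now return to the setting of Musco et al. (2021). Assume $n\ge4$, and assume that the algorithm can run the protocol in polynomial time.

**Theorem 4.** *Let $W$ have a one-sided protocol of cost $q$. In randomized polynomial time, and with probability at least $1-1/n$, one can compute $\widehat L$ with $\mathrm{cost}(\widehat L)\le\mathrm{OPT}_r$ and either of the following bounds on its rank:*

*(a) $\big(2^qr(w+\log n)\big)^{O(q+\log\log n)}$, if the observed entries are integers of absolute value at most $2^w$;*

*(b) $(2r)^{O(2^q)}\log^8n$, for arbitrary real entries.*

Part (a) follows from Theorem 1. The accepted rectangles of $\lceil3\log_2n\rceil$ independent runs cover $\Omega$ with probability at least $1-1/n$, so we may take $N=O(2^q\log n)$. For polylogarithmic $w$, the rank is $n^{o(1)}$ whenever $q+\log r=o(\sqrt{\log n})$.

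Part (b) is proved in Appendix E. It gives polynomial rank for every mask of constant cost. One example is the mask that hides all pairs of binary strings within a fixed Hamming distance.

**Remark 3 (Two-sided protocols).** Theorem 4 does not extend to two-sided error. The mask $W_{ij}=\mathbf 1[i\ge j]$ has a two-sided protocol of cost $O(\log\log n)$. Take $A=I$. The rank-one matrices $(\epsilon^{i-j})_{ij}$ show, as $\epsilon\to0$, that $\mathrm{OPT}_1=0$, although the infimum is not attained. Every completion is unit upper triangular and so has rank $n$.

## 4 Conclusion and Future Work

Relative error, and in fact factor one, is achievable for every mask with a cheap one-sided protocol or a small overlapping cover. The proof uses a shared plus personal decomposition as a step in a worst-case algorithm, with no assumption that the data follow it.

**Limitations.** The cover or protocol must be supplied, and the constants in the exponents are large. Our general bound on the rank is quasi-polynomial. Theorem 3 shows that this is necessary against $\mathrm{OPT}^{\rm loc}_r$, but it says nothing about $\mathrm{OPT}_r$. We do not know whether rank $\mathrm{poly}(N,r,\log n)$ is achievable against $\mathrm{OPT}_r$, or whether $\ln\kappa$ can be removed from Theorem 1.

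## A Warm-Up: Blocks of Exactly Low Rank

The following lemma describes one call to SPLIT. It is proved in Appendix B.

**Lemma 1.** *Let $(M_b)$ be an admissible family with $\sum_b\psi(M_b)\le\Phi$. SPLIT partitions its cell into at most $2N^2$ cells. Each emitted cell $Q$ and its matrix $G$ satisfy*

$$\sum_b\psi\big((M_b-G)[Q]\big)\le\theta\Phi+\xi,\qquad \psi(G)\le2\Phi .$$

*In cases (R) and (L), also $\operatorname{rank}G\le\max_b\operatorname{rank}M_b$.*

In GLUE, the last claim shows that the largest rank in a family at most doubles in each round. Hence Step 3 ends with at most $T=(2N^2)^D$ cells, and

$$\operatorname{rank}L_0[Q]\le(2^D-1)r\ \text{ for each final cell }Q,\qquad \operatorname{rank}L_0\le T2^Dr=\Gamma^{O(\log N)}.\tag{2}$$

**Proof of Theorem 2(a).** Here $\eta=0$, $M_b=A[K_b]$ and $\Gamma=Nr$. The family is admissible in case (R), and its total rank is at most $\Phi_0$. Since $\theta\le e^{-1/36}$, the total rank on each final cell is at most $\theta^D\cdot2\Gamma\le1/2$. It is therefore zero. So $L_0$ is a completion, and (2) bounds its rank. ∎

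**Proof of Theorem 2(b).** Use case (S), with $M_b=A[K_b]$ and $\Phi=Nr\max_b\|M_b\|^p$. Apply Lemma 1 recursively without stopping, with budget $\theta^d\Phi$ at depth $d$.

Round $d\ge1$ emits at most $(2N^2)^d$ matrices. Since $p\le1$ and $\theta^{1/p}\le1/(4N^2)$, each of them satisfies

$$\|G\|_*\le\psi_p(G)^{1/p}\le(2\theta^{d-1}\Phi)^{1/p}\le(2\Phi)^{1/p}(4N^2)^{-(d-1)}.$$

Pad these matrices with zeros and sum them over all rounds. The series converges, and its sum has nuclear norm at most

$$2N^2(2\Phi)^{1/p}\sum_{d\ge1}2^{-(d-1)}=4N^2(2\Phi)^{1/p}.$$

After $d$ rounds, the error in each observed entry is at most $(\theta^d\Phi)^{1/p}$. This tends to zero, so the sum is a completion. ∎

## B Analysis of Algorithm SPLIT

### B.1 Shared Plus Personal Decomposition

**Lemma 2.** *In Step 3 of SPLIT, there are matrices $G_b=XB_b+S_b$ on $I'\times J'$ such that $G_b$ extends $Y_b$ and, for all $b,c$,*

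$$\psi(G_b-G_c)\le\tfrac32\psi(X)+8(\alpha_b+\alpha_c),\qquad \psi(G_b)\le\tfrac32\psi(X)+8\alpha_b .$$

*In cases (R) and (L), also $\operatorname{rank}G_b\le\operatorname{rank}Y_b$.*

*Proof.* Let $\bar X_b$ be the submatrix of $X$ with the same indices as $X_b$. Then $F_b=X_b-\bar X_b$ is a discrepancy. In each case we find a decomposition

$$Y_b=\bar X_bB_b+S_b$$

and pad $B_b$ and $S_b$ with zeros. The matrix $G_b=XB_b+S_b$ then extends $Y_b$. We prove the first inequality. The second follows by the same argument with $B_c$ and $S_c$ replaced by zero.

*Case (R).* Here $F_b=0$. Take $B_b=X_b^+Y_b$ and $S_b=(I-X_bX_b^+)Y_b$, where $X_b^+$ is the pseudoinverse. Then $\operatorname{rank}S_b=\alpha_b$. So

$$G_b-G_c=X(B_b-B_c)+S_b-S_c$$

has rank at most $\operatorname{rank}X+\alpha_b+\alpha_c$.

*Case (L).* Rescale so that $\tau=1$, and write $\phi=\phi_1$. Then $\|F_b\|\le1$. Define

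$$H_b=\begin{pmatrix}I\\X_b^\top\end{pmatrix}(I+X_bX_b^\top)^{-1}Y_b,\qquad \widehat H_b=\begin{pmatrix}S_b\\B_b\end{pmatrix}=\begin{pmatrix}I&F_b\\0&I\end{pmatrix}H_b .$$

Then $S_b+\bar X_bB_b=[I\ X_b]H_b=Y_b$. Also $H_b^\top H_b=Y_b^\top(I+X_bX_b^\top)^{-1}Y_b$, so the determinant lemma gives $\phi(H_b)=\alpha_b$.

The triangular factor has norm at most $2$, and $\ln(1+4x)\le4\ln(1+x)$. Hence $\phi(\widehat H_b)\le4\alpha_b$. After padding, $G_b-G_c=[I\ X](\widehat H_b-\widehat H_c)$. Lemma 6 now gives

$$\phi(G_b-G_c)\le\phi(X)+2\phi(\widehat H_b)+2\phi(\widehat H_c)\le\phi(X)+8(\alpha_b+\alpha_c).$$

In both of these cases, $G_b$ is a left multiple of $Y_b$, padded with zero columns. This proves the rank bound.

*Case (S).* Again $F_b=0$. Let $\Lambda=e^{1/(3p)}$. Since $p\le1/10$, we have $(2\Lambda)^p\le2^{1/10}e^{1/3}<3/2$.

Let $P_b$ be obtained from $Y_bY_b^\top-\Lambda^2X_bX_b^\top$ by setting its negative eigenvalues to zero. Then $Y_bY_b^\top\preceq\Lambda^2X_bX_b^\top+P_b$. By Lemma 7(i), $Y_b=[\Lambda X_b\ \ P_b^{1/2}]\,O$ for some $O$ with $\|O\|\le1$. This gives $Y_b=X_bB_b+S_b$ with

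$$\|B_b\|\le\Lambda,\qquad \psi_p(S_b)\le\psi_p(P_b^{1/2}).$$

For $t>0$, let $\nu(t)$ count the eigenvalues of $P_b$ above $\Lambda^2t^2$. Put $\Sigma=X_bX_b^\top+t^2I$. On the span of the corresponding eigenvectors, the quadratic form of $Y_bY_b^\top$ exceeds that of $\Lambda^2\Sigma$. By the Courant–Fischer theorem, $\Sigma^{-1/2}Y_bY_b^\top\Sigma^{-1/2}$ has at least $\nu(t)$ eigenvalues above $\Lambda^2$. Therefore

$$\phi_t([X_b\ Y_b])-\phi_t(X_b)=\ln\det\big(I+\Sigma^{-1/2}Y_bY_b^\top\Sigma^{-1/2}\big)\ge\frac{2\nu(t)}{3p}.$$

Integrate this using identity (5) of Appendix F and the bound $\sin(\pi p/2)\ge p$:

$$\psi_p(P_b^{1/2})=\Lambda^pp\int_0^\infty\nu(t)\,t^{p-1}dt\le e^{1/3}\frac{3\pi p}{2\sin(\pi p/2)}\,\alpha_b\le8\alpha_b .$$

Finally, Lemma 7(ii) gives

$$\psi_p(G_b-G_c)\le(2\Lambda)^p\psi_p(X)+\psi_p(S_b)+\psi_p(S_c),$$

which proves the claim. ∎

### B.2 Proof of Lemma 1

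*Number of cells.* Removing a strip from a rectangle leaves a rectangle, so the emitted cells form a partition. After each outer round, block $a$ no longer meets $I\times J$. There are thus at most $N$ outer rounds.

After each inner round, block $c$ no longer meets $Q'$, and block $a$ never meets $Q'$. So an outer round emits at most $1+(N-1)+1$ cells. The total is at most $N(N+1)+1\le2N^2$.

*Cells emitted outside Step 4.* The cells of Step 2 satisfy the bound by the test in that step. The cells of Step 3 satisfy it by (1). The leftover cells meet no block.

*Cells emitted in Step 4.* Apply Lemma 5 to $M_b$, with its rows split by $R_a$ and its columns split by $C_a$. This gives

$$0\le\alpha_b\le\psi(M_b)-\psi(M_b[\cdot,C_a]).$$

Restriction keeps $\sum_b\psi(M_b)\le\Phi$, and the test in Step 2 failed. Hence $\sum_b\alpha_b\le\Phi/36$.

Consider an inner round, and let $\mathcal B$ be the set of blocks that meet $Q'$. The choices of $a$ and $c$ give

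$$|\mathcal B|\,\psi(X)\le\Phi,\qquad |\mathcal B|\,\alpha_c\le\Phi/36 .$$

For $b\in\mathcal B$, the matrix $Z_b=(M_b-G_c)[Q']$ is a submatrix of $G_b-G_c$. By Lemma 2,

$$\sum_{b\in\mathcal B}\psi(Z_b)\le\frac32\Phi+\frac{16}{36}\Phi=2\theta\Phi .$$

Since $G_c$ agrees with $M_c$ on $K_c\cap Q'$, the matrix $Z_b[R_c,C_c]$ is a submatrix of $M_b-M_c$. Lemma 5 and (1) now give

$$\sum_{b\in\mathcal B}\psi(Z_b[R_c,\cdot])+\sum_{b\in\mathcal B}\psi(Z_b[\cdot,C_c])\le2\theta\Phi+\xi .$$

The smaller of the two sums is at most $\theta\Phi+\xi$, as required.

*The emitted matrices.* Each is zero, or $M_a$, or a submatrix of some $G_c$. By Lemma 2, its potential is at most $\frac32\Phi+\frac8{36}\Phi\le2\Phi$. The same lemma gives the rank bound. ∎

## C Proof of Theorem 1

### C.1 The Greedy Stage

The next lemma is the usual analysis of the orthogonal greedy method, with one change. We also fit the top singular direction of the comparator's residual. This gains a term $h^2$, which will pay for all other errors.

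**Lemma 3.** *Let $L_0$ and $L^\star$ be any matrices. Put $E=W\circ(A-L^\star)$ and $h=\|E\|$. Let $G$ agree with $L^\star-L_0$ on $\Omega$. After $s\ge1$ greedy steps from $L_0$, the cost is at most*

$$\mathrm{cost}(L^\star)-h^2+\frac{4(\|G\|_*+h)^2}{s}.$$

*Proof.* Let $Z_l$ be the masked residual after $l$ steps, so that $Z_0=W\circ G+E$. Each $Z_l$ is an orthogonal projection of $Z_0$ and is supported on $\Omega$. Let $E_1$ be a best rank-one approximation of $E$, and put $g=\|G\|_*+h$. Then

$$\|Z_l\|_F^2=\langle Z_l,G+E_1\rangle+\langle Z_l,E-E_1\rangle\le g\|Z_l\|+\tfrac12\|Z_l\|_F^2+\tfrac12\big(\|E\|_F^2-h^2\big).$$

So the quantity $u_l=\|Z_l\|_F^2-\|E\|_F^2+h^2$ satisfies $u_l\le2g\|Z_l\|$.

Subtracting the top singular component of $Z_l$ lowers its squared Frobenius norm by $\|Z_l\|^2$. Masking and refitting can only lower it further. Thus $u_{l+1}\le u_l-\|Z_l\|^2$.

If $u_s\le0$, we are done. Otherwise $g>0$, all of $u_0,\dots,u_s$ are positive, and $u_{l+1}\le u_l-u_l^2/(4g^2)$. This implies $1/u_{l+1}\ge1/u_l+1/(4g^2)$, and so $u_s\le4g^2/s$. ∎

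### C.2 Completing the Proof

If $\eta=0$, Theorem 2(a) applies. Assume $\eta>0$.

*The recursion.* Each discrepancy has rank at most $2r$ and norm at most $2\eta$. Its squared Frobenius norm is therefore at most $8r\eta^2=\tau^2/N$, and the family is admissible in case (L). Also

$$\sum_b\phi_\tau(M_b)\le Nr\ln(1+\kappa^2)\le\Phi_0 .$$

By Lemma 1, the total potential on each final cell $Q$ is at most $\Phi_D\le\theta^D\Phi_0+36\le37$. Consequently,

$$\|(M_b-L_0)[Q]\|\le e^{19}\tau\quad\text{for all }b.\tag{3}$$

*The remaining error.* Let $L^\star$ have rank at most $r$ on every block. Put $h=\|W\circ(A-L^\star)\|$ and $\bar h=\max\{h,\eta\}$. We have $\sigma_{r+1}(A[K_b])\le\|(A-L^\star)[K_b]\|\le h$ for all $b$, so in fact $\bar h=h$.

Fix a final cell $Q$. On $K_b\cap Q$,

$$L^\star-L_0=(L^\star-A)+(A-M_b)+(M_b-L_0).$$

By (3), this matrix has norm at most $h+\eta+e^{19}\tau\le e^{21}\sqrt{Nr}\,\bar h$. By (2), it has rank at most $2^Dr$.

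Apply Theorem 2(b) to $L^\star-L_0$ on each final cell, and add the resulting completions. We obtain a matrix $G$ that agrees with $L^\star-L_0$ on $\Omega$ and has $\|G\|_*\le\beta\bar h$. Here $\beta$, and with it the number of greedy steps, is given by

$$\beta=4e^{21}\,TN^2\sqrt{Nr}\,\big(2^{D+1}Nr\big)^{1/p},\qquad s=\lceil4(\beta+1)^2\rceil .\tag{4}$$

Lemma 3 gives

$$\mathrm{cost}(\widehat L)\le\mathrm{cost}(L^\star)-h^2+\bar h^2=\mathrm{cost}(L^\star).$$

Taking the infimum over $L^\star$ proves the cost bound. With the enlarged $\eta$ of Remark 2, the same argument applies, except that now $\bar h^2-h^2\le\delta\|W\circ A\|_F^2$.

*The rank.* We have $2^D=\Gamma^{O(1)}$, $T=\Gamma^{O(\log N)}$ and $1/p=O(\log N)$. Hence

$$\operatorname{rank}\widehat L\le T2^Dr+s=\Gamma^{O(\log N)}.$$

*Integer entries.* A block attaining $\eta>0$ has a nonzero integer minor of order $r+1$. The product of its top $r+1$ singular values is therefore at least $1$. All singular values of all blocks are at most $n2^w$. So $\eta\ge(n2^w)^{-r}$ and $\kappa\le(n2^w)^{r+1}$. This gives $\Gamma=O(Nr^2(w+\log n))$. ∎

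## D Proof of Theorem 3

Let $k\ge1$ and $m=4^k$. Index the rows and columns by the subsets of $[m]$ of size at most $k$. Their number $n$ satisfies

$$2^{k^2}\le(m/k)^k\le n\le(m+1)^k\le e^{2k^2}.$$

Let all entries be observed, and set $A_{xy}=\mathbf 1[x\cap y=\emptyset]$. Then $A_{xy}=\sum_{z\subseteq x\cap y}(-1)^{|z|}$. So $A=Z\operatorname{diag}((-1)^{|z|})Z^\top$, where $Z_{xz}=\mathbf 1[z\subseteq x]$. The matrix $Z$ is unit triangular when the sets are ordered by size. Hence $A$ has rank $n$.

The zeros of $A$ are covered by the $m$ rectangles $\{x\ni i\}\times\{y\ni i\}$. For a uniformly random $V\subseteq[m]$, the all-ones rectangle $\{x\subseteq V\}\times\{y:y\cap V=\emptyset\}$ contains any given disjoint pair with probability at least $1/m$. Since $n^2e^{-5k^2}<1$, some $5k^2m$ such rectangles cover all the ones.

This gives a cover by $N=(1+5k^2)m\le2^{6k}$ constant blocks, so $\mathrm{OPT}_1^{\rm loc}=0$. The only completion is $A$, and its rank is at least $2^{k^2}\ge N^{(\log_2N)/36}$. ∎

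## E Proof of Theorem 4(b)

Let $O_j$ be the set of rows observed in column $j$. We build a random list of rectangles $R_t\times C_t\subseteq\Omega$ in $\lceil4\log_2n\rceil$ independent rounds.

In each round, run the protocol $\lceil\log_2(8r)\rceil$ times. Group the columns according to which accepted rectangles they belong to. Pair each group with the union of the row sets of those rectangles. The length of the list is at most some $m=(2r)^{O(2^q)}\log n$.

**Lemma 4.** *Fix a matrix $\Delta$ of rank at most $2r$. With probability at least $1-1/n$, the list covers $\Omega$, and every column $j$ has an index $t$ with $j\in C_t$ and*

$$\|(\Delta v)_{O_j}\|_2\le\sqrt2\,\|(\Delta v)_{R_t}\|_2\quad\text{for all }v.\tag{$*$}$$

*Moreover, suppose the list covers $\Omega$, and let $j\mapsto t(j)$ be any assignment with $j\in C_{t(j)}$. Then one can find at most $m^2$ disjoint cells that together contain $\Omega$, each lying inside $O_j\times C_{t(j)}$ for some $j$.*

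*Proof.* The leverage scores $\ell_i$ of the rows of $\Delta[O_j,\cdot]$ sum to at most $2r$. Every vector $y$ in the column space of this matrix satisfies $y_i^2\le\ell_i\|y\|_2^2$.

In one round, the rectangle containing column $j$ misses each $i\in O_j$ with probability at most $1/(8r)$. By Markov's inequality, the missed leverage is at most $1/2$ with probability at least $1/2$. In that event $(*)$ holds. A union bound over the columns and the observed entries proves the first claim.

For the second claim, let $J_t=\{j:t(j)=t\}$. The sets $R_{t'}$ with $C_{t'}\cap J_t\ne\emptyset$ together contain every row observed in a column of $J_t$. Each of them lies inside $O_j$ for some $j\in J_t$. Make these sets disjoint and take their products with $J_t$. ∎

*The algorithm.* Let $\Pi_t$ be the projection onto the top $r$ right singular vectors of $A[R_t,C_t]$. For each $j\in C_t$, minimize $\|Y\|$ over all pairs $(U,Y)$ such that

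$$Y=A-U\Pi_t\quad\text{on }\Omega\cap(O_j\times C_t).$$

This minimizes the operator norm over an affine space. A factor two approximation suffices. It can be found in polynomial time by projected subgradient descent, started from the solution of least Frobenius norm.

Assign each column $j$ to the index $t(j)$ with the smallest value found. Form the cells of Lemma 4. On a cell inside $O_j\times C_{t(j)}$, let $L_0$ equal the corresponding matrix $U\Pi_{t(j)}$. Set $L_0=0$ elsewhere. Then perform $s=\lceil4(26rm^4+1)^2\rceil$ greedy steps.

The output has rank at most $rm^2+s=(2r)^{O(2^q)}\log^8n$. As before, we return $W\circ A$ at once if this bound is at least $n$.

*The analysis.* Fix $L^\star$ of rank at most $r$. Put $E=W\circ(A-L^\star)$ and $h=\|E\|$. Condition on the event of Lemma 4 for $L^\star$. For every $t$,

$$\|L^\star[R_t,C_t](I-\Pi_t)\|\le\sigma_{r+1}(A[R_t,C_t])+h\le2h .$$

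If $(*)$ holds for $j$ and $t$, take $U=L^\star[O_j,C_t]$ and $Y=E[O_j,C_t]+U(I-\Pi_t)$. This pair is feasible, and $\|Y\|\le(1+2\sqrt2)h\le4h$. So the value chosen for every column is at most $8h$.

Fix a cell $Q$. Let $\Delta$ equal $L^\star-L_0$ on $Q$ and zero elsewhere. It has rank at most $2r$. It agrees with $Y-E$ on $\Omega\cap Q$, where $Y$ is the solution used for $Q$. Hence $\Delta$ has norm at most $9h$ on every rectangle inside $\Omega$.

For the analysis only, choose a second list that satisfies Lemma 4 for $\Delta$, and assign each column an index for which $(*)$ holds. On each of the resulting cells, $\Delta$ has norm at most $9\sqrt2\,h\le13h$, and so nuclear norm at most $26rh$. There are at most $m^2$ such cells for each $Q$.

Adding all these pieces over all $Q$ gives a matrix $G$ that agrees with $L^\star-L_0$ on $\Omega$ and has $\|G\|_*\le26rm^4h$. By Lemma 3, $\mathrm{cost}(\widehat L)\le\mathrm{cost}(L^\star)$.

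The algorithm does not depend on $L^\star$. So for every $\epsilon>0$, we have $\Pr[\mathrm{cost}(\widehat L)\le\mathrm{OPT}_r+\epsilon]\ge1-1/n$. Letting $\epsilon\downarrow0$ completes the proof. ∎

## F Useful Lemmas

For $0<p<2$, integration by parts gives the identity

$$\psi_p(M)=\frac{p\sin(\pi p/2)}{\pi}\int_0^\infty\phi_t(M)\,t^{p-1}\,dt.\tag{5}$$

For rank, the next lemma is Frobenius' inequality. For $\phi_\tau$, it is a standard property of Gaussian mutual information.

**Lemma 5.** *For each of the three potentials and every block matrix $M=\begin{pmatrix}X&Y\\Z&V\end{pmatrix}$,*

$$\psi([X\ Y])+\psi\begin{pmatrix}X\\Z\end{pmatrix}\le\psi(M)+\psi(X).$$

*Proof.* Let $(y_1,y_2)=\tau^{-1}M(g_1,g_2)+\zeta$, where $g_1,g_2,\zeta$ are independent standard Gaussian vectors. Then

$$\ln\det\operatorname{Cov}(y_2\mid y_1)=\phi_\tau(M)-\phi_\tau([X\ Y]),$$

$$\ln\det\operatorname{Cov}(y_2\mid y_1,g_2)=\phi_\tau\begin{pmatrix}X\\Z\end{pmatrix}-\phi_\tau(X).$$

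Further conditioning can only decrease a Gaussian covariance. This proves the claim for $\phi_\tau$. It follows for $\psi_p$ by (5). It follows for rank because $\operatorname{rank}M=\lim_{\tau\to0}\phi_\tau(M)/\ln(\tau^{-2})$. ∎

**Lemma 6.** *For $\phi=\phi_1$ and matrices of compatible shapes,*

$$\phi(H-H')\le2\phi(H)+2\phi(H'),\qquad \phi([I\ X]H)\le\phi(X)+\phi(H).$$

*Proof.* We have $(H-H')(H-H')^\top\preceq2HH^\top+2H'H'^\top$. For $P,P'\succeq0$, we also have $\det(I+P+P')\le\det(I+P)\det(I+P')$. Together these give the first inequality.

For the second, put $\Sigma=I+XX^\top\succeq I$ and $O=\Sigma^{-1/2}[I\ X]$, so that $\|O\|\le1$. Then

$$I+[I\ X]HH^\top[I\ X]^\top\preceq\Sigma^{1/2}\big(I+OHH^\top O^\top\big)\Sigma^{1/2}.$$

Take log-determinants and use $\phi(OH)\le\phi(H)$. ∎

**Lemma 7.** *(i) (Douglas, 1966.) If $YY^\top\preceq ZZ^\top$, then $Y=ZO$ for some $O$ with $\|O\|\le1$.*

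*(ii) (McCarthy, 1967.) For $0<p\le1$ and matrices of the same shape, $\psi_p(M+M')\le\psi_p(M)+\psi_p(M')$.*
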